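# Global Convergence of a Modified Dai–Liao Conjugate Gradient Method under Tangential Curvature and Its Sharp Rate on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the MSMDL method of Ivanov et al., a Dai–Liao conjugate gradient method with backtracking whose parameter comes from a scalar approximation of the Hessian. Its convergence was stated for uniformly convex functions, but the published proof relies on a bound on the Dai–Liao parameter that does not hold. Without such a bound, we prove that the gradients tend to zero whenever the objective is bounded below, has a Lipschitz gradient, and has positive curvature along descent steps nearly tangent to its level sets. This class includes nonconvex functions. For uniformly convex functions with modulus $\mu$ and gradient Lipschitz constant $L\ge1$, the error contracts by a factor $1-c(\mu/L)^2$ every five iterations. Planar examples show that the exponent 2 cannot be lowered. We also show that the method can fail on a twice continuously differentiable, strictly convex function, and that the companion BB1DL method can fail on a uniformly convex quadratic.

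## 1. Introduction and Overview of Related Results

We consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ has a continuous gradient $g$. We call $f$ *uniformly convex with modulus* $\mu>0$ if $f-\frac\mu2\|\cdot\|^2$ is convex. If $g$ is also $L$-Lipschitz, we put $\kappa=L/\mu$.

For iterations $x_{k+1}=x_k+\alpha_kd_k$, write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The conjugate gradient (CG) methods of Dai and Liao (DL) [2] use $d_0=-g_0$ and $d_k=d_k(t_k)$, where

$$d_k(t)=-g_k+\frac{g_k^Ty_{k-1}-t\,g_k^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}\,s_{k-1}. \tag{2}$$

Many rules for $t_k$ have been proposed; see the survey [6] and the recent paper [7]. The classical convergence theorems for (2) assume uniform convexity and use a bounded $t_k$ [2, 3]. For nonconvex functions, the coefficient in (2) is usually truncated and a Wolfe line search is imposed [2, 3, 5]. Complexity bounds under backtracking are known for CG methods with restarts [8, 9].

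With exact line search, (2) is the Polak–Ribière–Polyak direction. Das Gupta et al. [10] proved an $O(\kappa^2\log(1/\varepsilon))$ iteration bound in that case, and computed short runs that do no better than steepest descent. The observation that nonlinear CG can be slower than steepest descent goes back to Nemirovsky and Yudin [11]; see also [12].

The closest work is that of Ivanov et al. [1]. Their MSMDL method chooses $t_k$ by matching (2) with the accelerated gradient direction of [13], and it uses backtracking alone. Their main result, [1, Theorem 1], states that $\liminf\|g_k\|=0$ for uniformly convex $f$ with a Lipschitz gradient. Theorem 2 of [1] states the same for a variant called BB1DL. Theorem 3 of [1] states linear convergence, with constants that give at best a factor $1-O(\kappa^{-6})$.

These proofs have a gap. In [1, (55) and (64)], $t_k$ is bounded by replacing the denominator $(g_k^Ts_{k-1})^2$ with $\|g_k\|^2\|s_{k-1}\|^2$. This replacement decreases the fraction, so it does not give an upper bound. We will see that $t_k$ can be unbounded. Our argument uses instead the recursion for the scalar Hessian approximation, which prevents poor directions from persisting.

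The contributions are as follows.

1. MSMDL satisfies $\lim\|g_k\|=0$, with an explicit iteration bound, if $f$ is bounded below, has a Lipschitz gradient, and satisfies a tangential curvature condition that does not imply convexity (Theorem 1).
2. For uniformly convex $f$ with an $L$-Lipschitz gradient, $L\ge1$, it needs $O(\kappa^2\log(1/\varepsilon))$ iterations (Theorem 2). For a fixed $L$ and every sufficiently small $\mu$, this order is attained as $\varepsilon\to0$ (Theorem 3).
3. The curvature condition cannot be replaced by strict convexity. Degeneracy of the Hessian at one point can destroy convergence (Theorem 4).
4. The statement on BB1DL in [1] is false for the line search parameters used there (Proposition 1).

Section 2 describes the method, and Section 3 proves the upper bounds. Section 4 constructs the examples. Section 5 applies Theorem 1 to quasiconvex functions, and Section 6 concludes.

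## 2. The MSMDL Method and Its Acceleration Parameter

Fix $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $\theta>1/4$. The step length $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f_k+\sigma\alpha g_k^Td_k. \tag{3}$$

Put $\lambda_k=1+\alpha_k-\alpha_k^2\in[1,5/4]$. The Hessian approximation $\gamma_kI$ is updated by

$$\hat\gamma_{k+1}=2\gamma_k\frac{\gamma_k(f_{k+1}-f_k)+\alpha_k\lambda_k\|g_k\|^2}{(\alpha_k\lambda_k)^2\|g_k\|^2},\qquad
\gamma_{k+1}=\begin{cases}\hat\gamma_{k+1},&\hat\gamma_{k+1}>0,\\ 1,&\hat\gamma_{k+1}\le0.\end{cases} \tag{4}$$

With $\rho_k=\lambda_{k-1}/\gamma_k$, $s=s_{k-1}$ and $y=y_{k-1}$, the DL parameter is

$$t_k=\max\Big\{\tau_k,\ \theta\frac{\|y\|^2}{s^Ty}\Big\},\qquad
\tau_k=\frac{(\rho_k-1)\|g_k\|^2s^Ty+(g_k^Ty)(g_k^Ts)}{(g_k^Ts)^2}. \tag{5}$$

**Algorithm 1** (MSMDL method [1]).

1. Choose $x_0$. Set $k=0$, $\gamma_0=1$ and $d_0=-g_0$.
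2. Stop if $g_k=0$. Otherwise find $\alpha_k$ from (3) and set $x_{k+1}=x_k+\alpha_kd_k$.
3. Compute $\gamma_{k+1}$ from (4), $t_{k+1}$ from (5) and $d_{k+1}$ from (2).
4. Increase $k$ by one and return to step 2.

Two degenerate cases need a convention. If $s^Ty=0$, which cannot happen for uniformly convex $f$, we take $d_k=-g_k$. If $s^Ty\ne0$ and $g_k^Ts=0$, then $d_k(t)$ does not depend on $t$, and we take this common value. Neither case occurs in the examples of Section 4.

*Remark 1.* The formula for $\tau_k$ in [1] is printed with $\lambda_k/\gamma_k$. Since $\alpha_k$ is unknown when $d_k$ is formed, we use the latest available factor, $\lambda_{k-1}$. The examples of Section 4 refer to this reading. The proofs of Section 3 remain valid if the numerator of $\rho_k$ is any number between $1$ and $\max\{\lambda_{k-1},\lambda_k\}$.

We call step $k\ge1$ a *$\tau$-step* if neither degenerate case occurs and $\tau_k>\theta\|y\|^2/s^Ty$. Every other step, including step $0$, is a *$\theta$-step*. Define

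$$p_k=\frac{-g_k^Td_k}{\|g_k\|^2},\qquad \psi_k=\frac{-g_k^Td_k}{\|g_k\|\|d_k\|},\qquad a_k=\alpha_kp_k,\qquad \omega_k=\frac{f_k-f_{k+1}}{-g_k^Ts_k}.$$

When $y_k\ne0$, let $\phi_k$ be the angle between $s_k$ and $y_k$. For a descent direction, (3) gives $\omega_k\ge\sigma$, that is,

$$f_k-f_{k+1}\ge\sigma|g_k^Ts_k|=\sigma a_k\|g_k\|^2. \tag{6}$$

Substituting $f_{k+1}-f_k=-\omega_k\alpha_kp_k\|g_k\|^2$ in (4) gives the identity on which the analysis rests:

$$\hat\gamma_{k+1}=\frac{2\gamma_k}{\alpha_k\lambda_k}\Big(1-\frac{\omega_kp_k\gamma_k}{\lambda_k}\Big). \tag{7}$$

## 3. Convergence Analysis

Let $\mathcal M=\{x: f(x)\le f(x_0)\}$.

**Assumption 1.** The function $f$ is continuously differentiable, $f^*=\inf f$ is finite, and $g$ is $L$-Lipschitz on the convex hull of $\mathcal M$. Enlarging $L$ if necessary, we take $L\ge1$.

**Assumption 2** (tangential curvature). For every $\varepsilon>0$ there are $\mu\in(0,L]$ and $\nu\in(0,1]$ such that

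$$s^T\big(g(x+ts)-g(x)\big)\ge\mu t\|s\|^2,\qquad 0\le t\le1, \tag{8}$$

whenever $x\in\mathcal M$, $\|g(x)\|\ge\varepsilon$, $f(x+s)\le f(x)$ and $|g(x)^Ts|\le\nu\|g(x)\|\|s\|$.

The hypotheses of [1, Theorem 1] imply both assumptions, with $\nu=1$. Assumption 2 allows negative curvature across the level sets; Section 5 gives examples.

We use the positive constants

$$c_\theta=1-\frac1{4\theta},\qquad C_\theta=\inf_{v\ge0}\frac{1-v+\theta v^2}{2+\theta v},\qquad b=2\beta(1-\sigma),\qquad c_0=\frac b4\min\{c_\theta,C_\theta^2\}.$$

Part (i) of the first lemma is the descent estimate of Hager and Zhang [3, 4].

**Lemma 1.** *Let $k\ge1$, $g_k\ne0$, $s=s_{k-1}$, $y=y_{k-1}$ and $s^Ty\neq0$. Put $p_k^\theta=-g_k^Td_k(\theta\|y\|^2/s^Ty)/\|g_k\|^2$. For any value $\rho_k>0$ in (5), the following hold.*

*(i) $p_k^\theta\ge c_\theta$.*

*(ii) At a $\tau$-step, $p_k=\rho_k$ and*

$$d_k=-g_k+(1-\rho_k)\frac{\|g_k\|^2}{g_k^Ts}\,s. \tag{9}$$

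*(iii) If $s^Ty>0$, then $p_k\ge c_\theta$. If also $g_k^Ts\ne0$, step $k$ is a $\tau$-step exactly when $\rho_k>p_k^\theta$.*

*(iv) At a $\theta$-step with $s^Ty>0$, we have $\psi_k\ge C_\theta\cos\phi_{k-1}$.*

*Proof.* By (2),

$$-\frac{g_k^Td_k(t)}{\|g_k\|^2}=1-\frac{(g_k^Ty)(g_k^Ts)}{s^Ty\,\|g_k\|^2}+t\,\frac{(g_k^Ts)^2}{s^Ty\,\|g_k\|^2}. \tag{10}$$

With $v=\|y\||g_k^Ts|/(|s^Ty|\|g_k\|)$, this yields

$$c_\theta\le1-v+\theta v^2\le p_k^\theta\le1+v+\theta v^2, \tag{11}$$

which proves (i). Substituting $\tau_k$ in (2) gives (ii).

If $s^Ty>0$, the expression (10) is nondecreasing in $t$, and it is strictly increasing when $g_k^Ts\neq0$. This gives (iii).

In case (iv), the triangle inequality gives

$$\|d_k\|\le\|g_k\|\Big(1+\frac{1+\theta v}{\cos\phi_{k-1}}\Big)\le\|g_k\|\frac{2+\theta v}{\cos\phi_{k-1}}.$$

Since $\psi_k=p_k^\theta\|g_k\|/\|d_k\|$, the claim follows from (11). □

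Thus every $\theta$-step has $p_k\ge c_\theta$, and every $\tau$-step has $p_k=\rho_k>0$. All directions are descent directions, so the algorithm is well defined. The next estimate is standard.

**Lemma 2.** *Under Assumption 1, if $\alpha_k<1$, then*

$$\frac{\|s_k\|^2}{|g_k^Ts_k|}\ge\frac bL\qquad\text{and}\qquad a_k\ge\frac{b\psi_k^2}{L}.$$

*Proof.* Inequality (3) holds strictly for small $\alpha>0$ and fails at $\alpha_k/\beta$. Let $\bar\alpha<\alpha_k/\beta$ be the first positive value at which equality holds. The segment from $x_k$ to $x_k+\bar\alpha d_k$ lies in $\mathcal M$, so

$$\sigma\bar\alpha g_k^Td_k\le\bar\alpha g_k^Td_k+\tfrac L2\bar\alpha^2\|d_k\|^2.$$

Hence $\alpha_k\ge b|g_k^Td_k|/(L\|d_k\|^2)$, which gives both inequalities. □

The main lemma shows that among five consecutive steps at least one makes substantial progress, however large $t_k$ is.

**Lemma 3.** *Let Assumption 1 hold, let $\mu,q>0$ and $0<\nu\le1$, and let $g_k,\dots,g_{k+4}$ be nonzero. Suppose that each $j\in\{k,\dots,k+4\}$ with $\psi_j\le\nu$ satisfies*

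$$s_j^Ty_j>0,\qquad\cos^2\phi_j\ge q,\qquad f_{j+1}-f_j-g_j^Ts_j\ge\tfrac\mu2\|s_j\|^2. \tag{12}$$

*Then*

$$a:=\max_{k\le j\le k+4}a_j\ \ge\ \frac{c_0}{L}\min\{\nu^2,q,\mu\}.$$

*Proof.* Suppose not. Since $b<2$, $c_\theta<1$ and $L\ge1$, we then have

$$a<\min\Big\{c_\theta,\ \frac{4\nu^2}{5L},\ \frac{b\nu^2}{L},\ \frac{bC_\theta^2q}{L},\ \frac{bc_\theta\mu}{4L}\Big\}. \tag{13}$$

By the definition of $a_j$ and Lemma 2, for $k\le j\le k+4$,

$$p_j>a\ \Longrightarrow\ \alpha_j<1\ \Longrightarrow\ \psi_j\le\nu. \tag{14}$$

We also use the identity $1-\omega_j=(f_{j+1}-f_j-g_j^Ts_j)/|g_j^Ts_j|$.

*Step 1: $\psi_k\le\nu$ or $\psi_{k+1}\le\nu$.* Let $\psi_k>\nu$. By (14), $\alpha_k=\lambda_k=1$ and $p_k\le a<c_\theta$. So step $k$ is a $\tau$-step, and $1\le p_k\gamma_k\le5/4$. The Lipschitz condition gives

$$1-\omega_k\le\frac{L\|d_k\|^2}{2|g_k^Td_k|}=\frac{Lp_k}{2\psi_k^2}.$$

By (7), $\hat\gamma_{k+1}\le2\gamma_k(1-\omega_k)\le5L/(4\nu^2)$. This bound exceeds $1$, so it also holds for $\gamma_{k+1}$. Hence

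$$p_{k+1}\ge\min\{c_\theta,\rho_{k+1}\}\ge\min\{c_\theta,4\nu^2/(5L)\}>a,$$

and (14) gives $\psi_{k+1}\le\nu$.

*Step 2: steps $k+2$, $k+3$, $k+4$ are $\tau$-steps.* If $k\le j\le k+3$ and $\psi_j\le\nu$, then $s_j^Ty_j>0$. Lemma 1(iii) gives $p_{j+1}\ge c_\theta>a$, so $\psi_{j+1}\le\nu$. By Step 1, (12) therefore holds for $k+1\le j\le k+4$, and

$$p_j\ge c_\theta,\qquad\alpha_j\le a/c_\theta<1\qquad(k+2\le j\le k+4). \tag{15}$$

If one of the last three steps were a $\theta$-step, Lemmas 1(iv) and 2 would give $a\ge bC_\theta^2q/L$, contrary to (13).

*Step 3: this contradicts the update of $\gamma$.* Let $j=k+3$. By (12) and Lemma 2, $1-\omega_j\ge b\mu/(2L)$. Since step $j$ is a $\tau$-step, (15) gives $1\le p_j\gamma_j\le1+a/c_\theta$. Consequently

$$1-\frac{\omega_jp_j\gamma_j}{\lambda_j}\ge1-\Big(1-\frac{b\mu}{2L}\Big)\Big(1+\frac a{c_\theta}\Big)\ge\frac{b\mu}{2L}-\frac a{c_\theta}\ge\frac{b\mu}{4L}.$$

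Also $\gamma_j/\alpha_j=p_j\gamma_j/a_j\ge1/a$. Thus (7) gives $\gamma_{j+1}=\hat\gamma_{j+1}\ge2b\mu/(5La)$. As step $j+1$ is a $\tau$-step,

$$p_{j+1}=\rho_{j+1}\le\frac{25La}{8b\mu}<c_\theta,$$

which contradicts (15). □

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then the MSMDL method either stops at a stationary point or satisfies*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Moreover, if $\mu,\nu$ correspond to $\varepsilon$ in Assumption 2, then $\|g_k\|<\varepsilon$ for some*

$$k\le4+\frac{5L\,(f_0-f^*)}{\sigma c_0\min\{\nu^2,\mu^2/L^2\}\,\varepsilon^2}. \tag{16}$$

*Proof.* Let $\|g_j\|\ge\varepsilon$ and $\psi_j\le\nu$. Then (8) applies with $x=x_j$ and $s=s_j$. Taking $t=1$ gives $s_j^Ty_j\ge\mu\|s_j\|^2$, and hence $\cos\phi_j\ge\mu/L$. Integrating (8) over $t$ gives the last inequality in (12). So (12) holds with $q=\mu^2/L^2\le\mu$.

By Lemma 3 and (6), if $\|g_j\|\ge\varepsilon$ for $k\le j\le k+4$, then

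$$f_k-f_{k+5}\ge\frac{\sigma c_0}{L}\min\{\nu^2,\mu^2/L^2\}\,\varepsilon^2. \tag{17}$$

Summing over disjoint blocks of five steps proves (16).

Now suppose that $\|g_k\|\ge2\varepsilon$ for infinitely many $k$. Since $f$ is bounded below, (6) gives $g_j^Ts_j\to0$. Consider an index $j$ with $\|g_j\|\ge\varepsilon$. If $\psi_j>\nu$, then $\|s_j\|\le|g_j^Ts_j|/(\nu\varepsilon)$. If $\psi_j\le\nu$, then (12) gives $\frac\mu2\|s_j\|^2\le|g_j^Ts_j|$. Hence $s_j\to0$ and $y_j\to0$ along these indices.

It follows that every sufficiently large $k$ with $\|g_k\|\ge2\varepsilon$ has $\|g_j\|\ge\varepsilon$ for $k\le j\le k+4$. Then (17) holds infinitely often, which is impossible because $f_k$ converges. □

**Theorem 2.** *Let $f$ be uniformly convex with modulus $\mu$, and let $g$ be $L$-Lipschitz on $\mathbb R^n$, with $L\ge1$. Let $x^*$ be the minimizer. Then the MSMDL iterates satisfy*

$$\frac\mu2\|x_k-x^*\|^2\le f_k-f^*\le\Big(1-\frac{2\sigma c_0}{\kappa^2}\Big)^{\lfloor k/5\rfloor}(f_0-f^*).$$

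*Proof.* The first inequality is standard, as are the bounds

$$s_j^Ty_j\ge\mu\|s_j\|^2,\qquad s_j^Ty_j\ge\|y_j\|^2/L,\qquad\|g_j\|^2\ge2\mu(f_j-f^*);$$

see [16, Section 2.1]. Thus (12) holds at every step with $q=\mu/L\le\min\{1,\mu\}$. By Lemma 3 with $\nu=1$, each block of five steps contains a step with $a_j\ge c_0\mu/L^2$. For this step, (6) gives $f_j-f_{j+1}\ge2\sigma c_0\kappa^{-2}(f_j-f^*)$. The other steps do not increase $f$. □

## 4. Worst-Case Examples

The next two theorems hold for every $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $\theta>1/4$.

**Theorem 3.** *There are constants $L_0\ge1$ and $\mu_0,C>0$, depending only on $\sigma$ and $\beta$, with the following property. For each $\mu\in(0,\mu_0]$ there are a function $f:\mathbb R^2\to\mathbb R$, uniformly convex with modulus $\mu$ and with an $L_0$-Lipschitz gradient, a point $x_0$, and a number $c_f>0$ such that the MSMDL iterates satisfy*

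$$f_k-f^*\ge c_f\,(1-C\kappa^{-2})^k\quad\text{for all }k\ge1,\qquad\kappa=L_0/\mu.$$

**Theorem 4.** *There are a strictly convex function $f\in C^2(\mathbb R^2)$ and a point $x_0$ with the following properties. The gradient is Lipschitz, the level sets are bounded, and $\nabla^2f(x)$ is positive definite for all $x\ne0$. The MSMDL iterates converge to $0$, although $\|g(0)\|=1$.*

One construction proves both theorems. The iterates zigzag inside a narrow cone. A long $\theta$-step ends almost at a line minimizer and resets $\gamma$ to $1$. By (9), the following $\tau$-step is then extremely short. The next direction depends on the Hessian in a tiny disc, and we choose that Hessian to produce another long step of the same kind.

Fitting an objective to a desired trajectory is a classical device [14]. Local corrections with disjoint supports were recently used for the DFP method in [15]. Our corrections use the standard logarithmic cutoff.

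**Lemma 4.** *Let $F_1,F_2$ have Lipschitz gradients, and let $R\ge3r>0$. Suppose that for $r\le\|z-P\|\le R$,*

$$|F_1(z)-F_2(z)|\le M\|z-P\|^2,\qquad\|\nabla F_1(z)-\nabla F_2(z)\|\le M\|z-P\|.$$

*There is a smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $\|z-P\|\le r$ and to $0$ for $\|z-P\|\ge R$, such that*

$$\big\|\nabla^2\big(\chi F_1+(1-\chi)F_2\big)-\chi\nabla^2F_1-(1-\chi)\nabla^2F_2\big\|\le\frac{C_1M}{\ln(R/r)}$$

*wherever the Hessians of $F_1,F_2$ exist. Here $C_1$ is an absolute constant.*

*Proof.* Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\chi(z)=\vartheta\Big(\frac{\ln(\|z-P\|/r)}{\ln(R/r)}\Big),\qquad\chi(P)=1.$$

Then $\|z-P\|\|\nabla\chi\|$ and $\|z-P\|^2\|\nabla^2\chi\|$ are $O(1/\ln(R/r))$. The product rule gives the estimate. □

We now define two convex model functions $F=F_0+V$ of $z=(\xi,\zeta)$. Let $\eta>0$ be small, and put

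$$\mathcal C=\{|\xi|<\eta\zeta\},\qquad c_1=\min\Big\{1,\frac{\beta^{-1/8}-1}2\Big\},\qquad K=\frac{25}{\beta c_1^3}.$$

*Model I.* With $m=\eta^{2/3}$ and $t_+=\max\{t,0\}$, let

$$F_0=\tfrac12(\xi^2+m\zeta^2),\qquad V=K\big[(\xi-\eta\zeta)_+^2+(-\xi-\eta\zeta)_+^2\big].$$

*Model II.* Let $\Psi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\Psi''(t)=\min\{t,1\}$ for $t\ge0$. Let

$$F_0=\zeta+\Psi(\|z\|),\qquad V=\frac K\eta\big[\Psi(\xi-\eta\zeta)+\Psi(-\xi-\eta\zeta)\big].$$

In both models $F=F_0>0$ on $\mathcal C$. Call $P=(\xi,\zeta)$ *admissible* if $P\in\mathcal C$ and $F(P)<1/4$. For such $P$, put $G=(G_1,G_2)=\nabla F(P)$ and $w=\eta\zeta\le1$. Put $h=1$ in Model I and $h=\|P\|/2$ in Model II.

The following properties hold uniformly in admissible $P$, with $o(\cdot)$ referring to $\eta\to0$.

- **(P1)** $|G_1|\le hw$, $G_2>0$, $hw/G_2=o(1)$ and $hw^2/G_2^2=o(1)$.
- **(P2)** If $\|z-P\|=O(w)$ and $S=(S_1,S_2)$ has $S_2=o(S_1)$, then $S^T\nabla^2F_0(z)S=hS_1^2(1+o(1))$.
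- **(P3)** If $z=(\xi',\zeta')$ and $\xi'-\eta\zeta'\ge c_1w$, then $V(z)>4hw^2/\beta$.

In Model I, $G=(\xi,m\zeta)$ and $w/G_2=\sqrt m$, and the three properties are immediate. In Model II, $G=(h\xi,1+h\zeta)$ with $h\le\zeta<1/4$, which gives (P1). For $0<\|z\|<1$,

$$\nabla^2F_0(z)=\tfrac12\|z\|\big(I+zz^T/\|z\|^2\big),$$

which gives (P2). Finally, in (P3) we have $V(z)\ge Kc_1^3w^3/(6\eta)\ge Kc_1^3hw^2/6>4hw^2/\beta$.

The next lemma supplies the long steps.

**Lemma 5.** *Let $\eta$ be sufficiently small, depending on $\sigma$ and $\beta$. For every admissible $P$ there are a step length $A\in\{\beta,\beta^2,\dots\}$ with $A\le\beta/2$ and a compact segment $\mathcal D$ of the line $\{D:G^TD=-\|G\|^2\}$ such that, for all $D\in\mathcal D$:*

*(a) $P+AD$ is admissible, and $\sigma\beta^2hw^2<F(P)-F(P+AD)<4hw^2$;*

*(b) $F(P+AD)<F(P)+\sigma AG^TD$, while $P+AD/\beta\notin\overline{\mathcal C}$ and $F(P+AD/\beta)>F(P)$;*

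*(c) $\|AD\|\le4w$ and $\|D\|\le\Lambda\|G\|$, where $\Lambda=2\|G\|/(\beta hw)\ge1$.*

*Moreover, $\nabla F(P+AD)^TD$ is negative at one end of $\mathcal D$ and positive at the other.*

*Proof.* By symmetry, assume $\xi\le0$. Put $T=w-\xi\in[w,2w)$. Choose an integer power $A$ of $\beta$ such that

$$\ell:=\|G\|\sqrt{A/h}\in[\beta^{3/4}T,\ \beta^{1/4}T).$$

By (P1), $A=o(1)$, so $A\le\beta/2$.

Fix $\varkappa>0$ with $1-\varkappa>\beta^{1/8}$, $1+\varkappa<\beta^{-1/8}$ and $(1+\varkappa)^2<2(1-\sigma)$. Let $\mathcal D$ consist of the vectors $D=S/A$, where

$$S=\Big(t,\ -\frac{h\ell^2+G_1t}{G_2}\Big),\qquad(1-\varkappa)\ell\le t\le(1+\varkappa)\ell.$$

Then $G^TS=-h\ell^2=-A\|G\|^2$ and $\beta^{7/8}T<t<\beta^{1/8}T$. By (P1), $S_2=o(w)$. Hence $\|S\|\le2\ell$, which gives (c).

The first coordinate of $P+S$ lies between $-(1-\beta^{7/8})w$ and $\beta^{1/8}w$. The half-width of $\mathcal C$ at that height is $w(1+o(1))$, so $P+S\in\mathcal C$. By (P2),

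$$F(P+S)=F(P)-h\ell^2+\tfrac12ht^2(1+o(1)),\qquad\nabla F(P+S)^TS=-h\ell^2+ht^2(1+o(1)).$$

The first formula gives $\sigma h\ell^2<F(P)-F(P+S)<h\ell^2$. This proves (a) and the first part of (b). The second formula gives the sign change.

The first coordinate of $P+S/\beta$ exceeds $\xi+\beta^{-1/8}T\ge\beta^{-1/8}w$, and the half-width there is again $w(1+o(1))$. So this point is outside $\overline{\mathcal C}$, and (P3) applies to it. By convexity, $F_0(P+S/\beta)\ge F(P)-4hw^2/\beta$. This completes (b). □

From now on, $\eta$ is fixed. We first modify $F$ far away in order to start the iteration. Choose an admissible point $P_1$. Take $r_0\ge1$ so large that the disc $\|z-P_1\|<r_0$ contains the unit disc and all points within distance $1+4/\beta$ of the admissible set. Apply Lemma 4, with centre $P_1$ and radii $r_0<R_0$, to

$$F_1=F,\qquad F_2(z)=\tfrac12\|z-P_1\|^2+F(P_1)+1.$$

Both gradients are globally Lipschitz, so $M$ can be chosen independently of $R_0$. For large $R_0$ we obtain a convex function $\tilde F$ with a Lipschitz gradient. In Model I, $\frac m2I\preceq\nabla^2\tilde F\preceq(2+8K)I$ almost everywhere. In Model II, $\tilde F\in C^2$, and its Hessian is positive definite except at $0$.

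**Lemma 6.** *In either model there are admissible points $P_j$, with associated numbers $h_j,w_j$, and disjoint closed discs $\mathcal B_j\subset\mathcal C$ centred at $P_j$ of radius at most $w_j$. There are also $C^2$ functions $\varphi_j$ supported in $\mathcal B_j$ and a point $x_0$, such that $f=\tilde F+\sum_j\varphi_j$ is convex and continuously differentiable, and:*

*(i) $\sigma\beta^2h_jw_j^2<F(P_j)-F(P_{j+1})<4h_jw_j^2$ and $P_j\to0$;*

*(ii) on $\mathcal B_j$ we have $0\prec\nabla^2f\preceq4h_jI$ and $\|\nabla^2\varphi_j\|\le4h_j$, and in Model I also $\nabla^2f\succeq\frac{\beta^2m}{512}I$;*

*(iii) the MSMDL iterates for $f$ satisfy $x_{2j-1},x_{2j}\in\mathcal B_j$ and $f_{2j-1}>F(P_{j+1})$.*

*Proof.* For a convex objective, the values $\alpha\ge0$ satisfying (3) form an interval. A run of the method is therefore unchanged by any modification that preserves convexity, the values and gradients at the iterates, and the value at the last rejected trial point of each line search.

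We proceed in stages. At the start of stage $j$, put $k=2j-1$. We are given an admissible point $P_j$, with $F(P_j)<\min_{\mathcal B_{j-1}}F$ if $j>1$. We are also given a sequence of runs up to $x_k$, indexed by $i$, on convex functions $\tilde F+\varphi_1+\dots+\varphi_{j-1}$. The data of these runs differ only in $\varphi_{j-1}$, or only in $x_0$ if $j=1$. We suppress $i$ from the notation. As $i\to\infty$,

$$x_k\to P_j,\qquad(s_{k-1},y_{k-1})\to(\bar s,\bar y)\ \text{ with }\ \bar s^T\bar y>0,\qquad0\ne g_k^Ts_{k-1}\to0. \tag{18}$$

The numbers $\gamma_k$ and $\lambda_{k-1}$ do not depend on $i$, and

$$\rho_k>1,\qquad\lambda_{k-1}\le1+\beta/2. \tag{19}$$

*Initialization.* For a unit vector $U$, take $x_0=P_1-R_0U$. Then $d_0=R_0U$, and the unit step is accepted with $x_1=P_1$ and $\omega_0=\frac12+R_0^{-2}$. Hence $\lambda_0=1$, and (7) gives $\gamma_1=1-2R_0^{-2}\in(0,1)$. This proves (19).

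Let $U$ tend to a unit vector orthogonal to $\nabla F(P_1)$, through vectors that are not orthogonal to it. Then (18) holds with $\bar s^T\bar y=R_0^2$.

*The correction at stage $j$.* Apply Lemma 5 at $P=P_j$. Choose $\mathcal B_j\subset\mathcal C$, of radius $2R\le w$, so small that

$$\max_{D\in\mathcal D}F(P+AD)<\min_{\mathcal B_j}F,\qquad\max_{\mathcal B_j}F<\min_{\mathcal B_{j-1}}F\quad(\text{if }j>1). \tag{20}$$

This makes the discs disjoint. On $\mathcal B_j$, the spectrum of $\nabla^2F$ lies in $[m,1]$ in Model I. After shrinking the disc, it lies in $[h/2,3h]$ in Model II.

By (11) and (18), $p_k^\theta\to1<\rho_k$. So step $k$ is a $\tau$-step for large $i$, and (9) gives $\|d_k\|\to\infty$. Put

$$u=d_k/\|d_k\|,\qquad c=-g_k^Tu=\rho_k\|g_k\|^2/\|d_k\|\to0.$$

Passing to a subsequence, assume $u\to\bar u$. Then $G^T\bar u=0$. Choose unit vectors $v\perp u$ with $v\to G/\|G\|$. The elements of $\mathcal D$ are

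$$D(B)=-G+B\|G\|\bar u,$$

where $B$ runs through a compact interval $J\subset[-\Lambda,\Lambda]$.

For $B\in J$ and $\frac1{8\Lambda^2}\le\delta\le\frac1{4\Lambda^2}$, define

$$H=h\big[\delta uu^T+\delta B(uv^T+vu^T)+vv^T\big],$$

$$Q(z)=f_k+g_k^T(z-x_k)+\tfrac12(z-x_k)^TH(z-x_k).$$

Since $\delta B^2\le1/4$ and $\delta\le1$, the spectrum of $H$ lies in $[h\delta/2,3h/2]\subset[h/(16\Lambda^2),3h/2]$.

For large $i$, the disc of radius $R$ about $x_k$ lies in $\mathcal B_j$. Apply Lemma 4 to $Q$ and $F$, with centre $x_k$ and $M=3h$, and put $\varphi_j=\chi(Q-F)$. Choose the inner radius $r$, independently of $i$, $B$ and $\delta$, so that the error in Lemma 4 is at most half the smaller of the two lower spectral bounds.

The corrected function is convex and satisfies (ii). In Model I this uses $\Lambda\le4/(\beta\sqrt m)$, which gives $h/(16\Lambda^2)\ge\beta^2m/256$. The value and gradient at $x_k$ are unchanged, so $d_k$ is unchanged.

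*The short step.* At distance $\ell\le r$ from $x_k$ in direction $u$, the objective equals $f_k-c\ell+\frac12h\delta\ell^2$. Put $\ell^*=2(1-\sigma)c/(h\delta)$, which tends to zero. For large $i$, (3) holds exactly for steps of length at most $\ell^*$, and the unit step is rejected. Hence

$$\ell:=\|s_k\|\in(\beta\ell^*,\ell^*],\qquad\ell/\beta<r,\qquad\alpha_k\to0.$$

None of these quantities depends on $B$. For fixed $i$, the length $\ell$ belongs to a countable set. We may thus choose $\delta$ so that $g_{k+1}^Tu=h\delta\ell-c\neq0$.

We have $\omega_k=1-h\delta\ell/(2c)<1-\beta/2$. By (19), $\omega_kp_k\gamma_k=\omega_k\lambda_{k-1}\le1-\beta^2/4$. Hence (7) gives $\gamma_{k+1}\to\infty$ and $\rho_{k+1}\to0$.

*The long step.* Since $y_k=\ell h\delta(u+Bv)$, we have $s_k^Ty_k>0$. By Lemma 1, step $k+1$ is a $\theta$-step for large $i$. Formula (2) becomes

$$d_{k+1}=-g_{k+1}+\big[g_{k+1}^T(u+Bv)-\theta(1+B^2)g_{k+1}^Tu\big]u.$$

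Uniformly in $B\in J$, we have $x_{k+1}\to P$, $f_{k+1}\to F(P)$ and $g_{k+1}\to G$. Therefore $d_{k+1}\to D(B)$ uniformly.

By (20) and Lemma 5, for large $i$ the trial points for $\alpha=A$ and $\alpha=A/\beta$ lie outside $\mathcal B_1,\dots,\mathcal B_j$, and the objective equals $F$ near them. The strict inequalities in Lemma 5(b) then give $\alpha_{k+1}=A$ for all $B\in J$.

Moreover, $\omega_{k+1}p_{k+1}\gamma_{k+1}\ge\sigma c_\theta\gamma_{k+1}>5/4$ for large $i$. So (7) gives $\hat\gamma_{k+2}<0$, and

$$\gamma_{k+2}=1,\qquad\rho_{k+2}=\lambda_{k+1}=1+A-A^2\in(1,1+\beta/2].$$

This is (19) for the next stage.

*Passing to the next stage.* Fix $i$ so large that all the preceding statements hold and that, for every $B\in J$, the point $x_{k+2}$ satisfies Lemma 5(a) in place of $P+AD$ and $F(x_{k+2})<\min_{\mathcal B_j}F$. We also require that the continuous function $B\mapsto g_{k+2}^Ts_{k+1}$ have opposite signs at the ends of $J$. Fixing $i$ determines $\varphi_{j-1}$, or $x_0$, permanently.

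Let $B^*$ be the smallest zero of this function, and let $P_{j+1}$ be the corresponding point $x_{k+2}$. At $B^*$ we have $s_{k+1}^Ty_{k+1}=-g_{k+1}^Ts_{k+1}>0$. A sequence of values of $B$ increasing strictly to $B^*$ thus gives runs satisfying (18) for stage $j+1$.

*The limit.* The inequalities in (i) hold by construction. Since $F>0$ on $\mathcal C$, they give $\sum h_jw_j^2<\infty$, so $P_j\to0$ and $w_j\to0$.

The $\varphi_j$ have disjoint supports with radii tending to zero, and their Hessians are uniformly bounded. Hence their sum converges in $C^1$, and $f$ is convex. Each last rejected trial point lies either outside $\overline{\mathcal C}$ or in the disc of its own stage. Later corrections therefore leave every completed step unchanged, which proves (iii). □

*Proof of Theorem 3.* Use Model I with $m=512\mu/\beta^2$, and put $L_0=4+8K$. By Lemma 6(ii), each partial sum defining $f$ is uniformly convex with modulus $\mu$ and has an $L_0$-Lipschitz gradient. The same holds for $f$. Since $f(0)=0$ and $g(0)=0$, we have $f^*=0$.

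At an admissible point, $4hw^2=4m^3\zeta^2\le8m^2F(P)$. So Lemma 6 gives, for $k\ge1$,

$$f_k\ge f_{2k-1}>F(P_{k+1})\ge(1-8m^2)^kF(P_1).$$

Finally, $8m^2=C\kappa^{-2}$ with $C=2^{21}L_0^2/\beta^4$. □

*Proof of Theorem 4.* Use Model II. Here $h_j=\|P_j\|/2\to0$, so $\sum\varphi_j$ converges in $C^2$. The Hessian of $f$ is bounded, and it is positive definite except at the origin. Hence $f$ is strictly convex and has a Lipschitz gradient. Outside a large disc, $f$ is a positive definite quadratic, so its level sets are bounded. By Lemma 6, $x_k\to0$, whereas $g(0)=\nabla F(0)=(0,1)$. □

*Remark 2.* By (5), (18) and (19), $\tau_k\to\infty$ as $i\to\infty$ at each stage. We may therefore arrange that $t_{2j-1}\ge j$. Thus the MSMDL parameter can be unbounded on a uniformly convex function with a Lipschitz gradient.

The BB1DL method of [1] replaces $\rho_k$ in (5) by $\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$. It has no counterpart of (7), and its convergence fails.

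**Proposition 1.** *Let $2\beta(1-\sigma)>1$, as holds for the values $\beta=0.8$ and $\sigma=10^{-4}$ used in [1]. For all sufficiently large $N$, the BB1DL method applied to $f(\xi,\zeta)=\frac N2(\xi^2+2\zeta^2)$ from $x_0=(1,1)$ satisfies $\|g_k\|\ge N/4$ for all $k$.*

*Proof.* Put $u_k=d_k/\|d_k\|$, $e_k=-g_k^Tu_k$ and $e_k'=g_{k+1}^Tu_k$. Inequality (3) holds exactly for step lengths up to $2(1-\sigma)e_k/(u_k^T\nabla^2f\,u_k)\le2e_k/N$. By Lemma 1, $\|d_k\|\ge c_\theta e_k$, so the unit step is rejected when $N>2/c_\theta$. Hence

$$\|s_k\|\le2e_k/N,\qquad0<\big(2\beta(1-\sigma)-1\big)e_k<e_k'\le(1-2\sigma)e_k.$$

Now $\rho_{k+1}\ge N$, while (11) gives $p^\theta_{k+1}\le3+4\theta$ because $\cos\phi_k\ge1/2$. For large $N$, every step after the first is thus a $\tau$-step.

By (9), the component of $d_{k+1}$ along $-u_k$ is at least $(\rho_{k+1}-1)\|g_{k+1}\|^2/e_k'$. The orthogonal component has norm at most $\|g_{k+1}\|$. So, for large $N$,

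$$e_{k+1}\le\frac N{N-1}e_k'\le(1-\sigma)e_k,\qquad\angle(u_{k+1},-u_k)\le\frac{e_k}{(N-1)\|g_{k+1}\|}.$$

Since $e_0=\sqrt5N$, we get $\sum e_k\le\sqrt5N/\sigma$ and $\sum\|s_k\|\le2\sqrt5/\sigma$.

The line $x_0+\mathbb Rd_0$ is at distance $1/\sqrt5$ from the origin. Suppose that $\|x_j\|\ge1/4$ for $j\le k$. Then $\|g_j\|\ge N/4$, so each line $\mathbb Ru_j$ with $j\le k$ makes an angle of at most $4\sqrt5/(\sigma(N-1))$ with $\mathbb Rd_0$. Thus $x_{k+1}$ lies within $40/(\sigma^2(N-1))$ of $x_0+\mathbb Rd_0$. For large $N$ this gives $\|x_{k+1}\|\ge1/4$, and induction completes the proof. □

## 5. Application to Quasiconvex Minimization

A function is *quasiconvex* if its sublevel sets are convex. For such functions, Assumption 2 can be checked through a pointwise condition of the bordered Hessian type studied by Arrow and Enthoven [17].

**Corollary 1.** *Let $f\in C^2(\mathbb R^n)$ be quasiconvex, and let $\mathcal M$ be bounded. Suppose that*

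$$u^T\nabla^2f(x)u>0\quad\text{whenever }x\in\mathcal M,\ g(x)\ne0,\ u\neq0,\ g(x)^Tu=0. \tag{21}$$

*Then the MSMDL method either stops at a stationary point or satisfies $\|g_k\|\to0$.*

*Proof.* The set $\mathcal M$ is compact and convex, so Assumption 1 holds.

Suppose that Assumption 2 fails for some $\varepsilon$. Taking $\mu=\nu=1/i$, we obtain points $z_i$ and steps $\ell_iu_i$, with $\ell_i>0$ and $\|u_i\|=1$, that meet its conditions but violate (8). By compactness, assume $z_i\to z$, $u_i\to u$ and $\ell_i\to\ell$. Then $\|g(z)\|\ge\varepsilon$, $g(z)^Tu=0$ and $f(z+\ell u)\le f(z)$.

If $\ell>0$, quasiconvexity gives $f(z+tu)\le f(z)$ for $0\le t\le\ell$, which contradicts (21). If $\ell=0$, the mean value theorem gives points $z_i'\to z$ with $u_i^T\nabla^2f(z_i')u_i<1/i$, which again contradicts (21). Hence Theorem 1 applies. □

For example, let $f=\Phi\circ E$, where $E\in C^2$ is uniformly convex and $\Phi\in C^2$ has $\Phi'>0$ on $(\min E,\infty)$. In (21), $u^T\nabla^2f\,u=\Phi'(E)\,u^T\nabla^2E\,u>0$. For a matrix $W$ of full column rank, the corollary thus covers $\|Wx-v\|^4$ and the nonconvex function $\ln(1+\|Wx-v\|^2)$.

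It also covers $C^2$ functions with bounded level sets that are strongly quasiconvex in the sense of Polyak [18]. Such a function satisfies, for some $\mu>0$ and all unit vectors $u$,

$$f(x)\le\max\{f(x+tu),f(x-tu)\}-\tfrac\mu2t^2.$$

When $g(x)^Tu=0$, letting $t\to0$ gives $u^T\nabla^2f(x)u\ge\mu$. See [19] for second-order conditions for this class.

The function in Theorem 4 meets every hypothesis of Corollary 1, except that (21) fails at one point.

## 6. Conclusion

The MSMDL method converges because the update of its scalar Hessian approximation prevents a succession of poor $\tau$-steps. For objectives that are bounded below and have a Lipschitz gradient, this mechanism needs curvature only in directions nearly tangent to the level sets.

On uniformly convex functions with $L\ge1$, the worst-case dependence on the condition number has order $\kappa^2$, compared with order $\kappa$ for gradient descent. Our lower bound uses a Hessian that varies on very small scales. It remains open whether a better rate holds for quadratics, or asymptotically for functions with a Lipschitz Hessian.
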